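# Symbol-by-Symbol Precoding for Large Rayleigh-Fading MIMO Downlink: Sum Capacity at Unbounded Load and a Strict Gap at Every Fixed Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Precoders that act on a finite block of independent user data are compared with dirty-paper coding (DPC). The setting is a multiple-input multiple-output (MIMO) downlink with $N\to\infty$ transmit antennas, $K$ single-antenna users, i.i.d. Rayleigh fading, perfect channel knowledge at the transmitter, a fixed signal-to-noise ratio (SNR), and single-user decoding. A greedy algorithm of data-dependent user selection is proposed. It works symbol by symbol and costs $O(KN)$ operations per time slot. It is proved to achieve the sum capacity per antenna when $K/N\to\infty$ and $\ln K=o(N)$. The same holds for ordinary QPSK if the block length grows arbitrarily slowly, and for weighted sum rates with finitely many path-loss classes, each having many more than $N$ users. Conversely, when $K/N$ tends to a finite positive limit, every precoder of a fixed block length loses a positive rate per antenna, regardless of its alphabets and complexity. The converse covers Tomlinson–Harashima precoding, vector precoding, and joint user selection and vector precoding. The proofs do not use the replica method.

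## I. Introduction

The capacity region of the multiple-input multiple-output broadcast channel (MIMO-BC) is achieved by dirty-paper coding (DPC) [1]–[4]. DPC processes the codewords of different users jointly over long blocks. Practical transmitters instead use independent single-user codes, followed by a precoder that acts on one time slot or on a few slots. A basic question is whether this architecture can reach capacity.

One approach is user selection (US). Zero-forcing beamforming with US is asymptotically optimal when the number of users $K$ grows and the number of antennas $N$ is fixed [5]. A second approach is vector precoding (VP), which relaxes the data alphabets [6]. Its large-system performance was analyzed with the replica method in [7], [8]. An extension of VP over infinitely many slots is optimal at high signal-to-noise ratio (SNR) [9].

Takeuchi, Müller, and Kawabata [10] studied the combination of the two approaches when $K$ and $N$ grow proportionally. Their replica analysis predicts that data-independent US is then no better than random US. It also predicts a gain for data-dependent US (DD-US), introduced in [11], in which the selection depends on the current data symbols. Their rates nevertheless remained far below that of DPC. It was not clear whether this gap belongs to the particular schemes or to finite-block precoding itself.

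The goal of this paper is to settle that question for i.i.d. Rayleigh fading, perfect channel knowledge at the transmitter, fixed SNR, and $N\to\infty$. The answer depends on the load $K/N$.

- **Unbounded load.** If $K/N\to\infty$ and $\ln K=o(N)$, a greedy DD-US algorithm of block length one achieves the sum capacity per antenna (Theorem 1). Thus, the optimality of US is recovered with barely more than linearly many users. For finitely many path-loss classes, each of unbounded load, the algorithm achieves the weighted sum capacity for any class weights (Theorem 2).
- **Fixed load.** If $K/N\to\alpha\in(0,\infty)$, no precoder of fixed block length with independent data and single-user decoding achieves the sum capacity per antenna (Theorem 3).

To our knowledge, neither statement was known. The proposed algorithm combines two earlier ideas. One is to select users whose data match the accumulated interference [11]. The other is to signal only when known interference is unusually favorable, which is optimal per unit cost for a single user, as shown by Liu and Viswanath [12] and, for causal knowledge, by Borade and Zheng [13]. In the MIMO-BC the interference is not external, and each selection affects all other users. We control this coupling by making the transmit signal an isotropic random walk.

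For the converse, the closest result is the loss due to finite anticipation in the single-user dirty-paper channel [14]. That result does not apply to precoders that process all users jointly. We start from Sato's bound [15], in the form used in [3], and prove a stability statement. A precoder close to this bound would have to give every user nearly the interference-free rate, which is impossible.

Section II introduces the models and the algorithm. Section III presents the main results, and Section IV concludes. The longer proofs are in the appendices.

### A. Notation

Rates are in nats. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ is the operator norm. Differential entropy, relative entropy, and quadratic Wasserstein distance are denoted by $\mathcal H(\cdot)$, $D(\cdot\|\cdot)$, and $\mathcal W_2$. Hessians $\nabla^2$ of functions on $\mathbb C^n$ are taken in the $2n$ real coordinates. We write $G(\theta)=\Pr(\Re[v]\ge\theta)$ for $v\sim\mathcal{CN}(0,1)$. We repeatedly use the variational inequality

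$$
\mathbb E_\mu[\phi]\le D(\mu\|\nu)+\ln\mathbb E_\nu[e^{\phi}].\tag{1}
$$

## II. System Models

### A. MIMO Broadcast Channel

The channel matrix $H\in\mathbb C^{K\times N}$ has independent $\mathcal{CN}(0,1/N)$ entries and rows $h_k$. It is fixed during transmission and known to the transmitter. In a block of $T$ slots, the transmitter sends $U\in\mathbb C^{N\times T}$, and user $k$ receives the row vector

$$
y_k=h_kU+n_k,\qquad n_k\sim\mathcal{CN}(0,I_T).\tag{2}
$$

The power constraint is $\mathbb E\|U\|^2\le NTP$, with fixed SNR $P>0$. The sum capacity is [3]

$$
C(H)=\max_{p_k\ge0,\ \sum_kp_k\le NP}\ln\det\Big(I_N+\sum_kp_kh_k^{\mathrm H}h_k\Big).\tag{3}
$$

The inequality of arithmetic and geometric means gives

$$
C(H)\le N\ln(1+Pm),\qquad m=\max_k\|h_k\|^2.\tag{4}
$$

If $\ln K=o(N)$, the chi-square tail bound implies $\mathbb E|m-1|\to0$.

### B. Block Precoders

**Definition 1.** A *block-$T$ precoder* consists of independent data variables $x_1,\dots,x_K$, with values in arbitrary standard Borel spaces, and a possibly randomized map from $(x_1,\dots,x_K)$ to $U$. The data distributions and the map may depend on $H$ and on common randomness $\Xi$, known to all terminals. Independence and the power constraint are understood given $H$; the former is also conditional on $\Xi$, and the latter is averaged over $\Xi$. For given $H$, the sum rate is

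$$
R=\frac1T\sum_{k=1}^KI(x_k;y_k\mid\Xi).\tag{5}
$$

The supremum of $R$ over all block-$T$ precoders is denoted by $C_T(H)$.

The rate (5) is achieved by applying the precoder block by block to independent single-user codewords. Hence $C_1(H)\le C_T(H)\le C(H)$.

**Example 1.** Linear precoding with any US, dithered Tomlinson–Harashima precoding, and the VP schemes of [6]–[8] are block-$1$ precoders. Lattice precoding over $T$ slots is a block-$T$ precoder. So is the joint US and VP of [10], whose power normalization depends only on $H$ in the slow-fading limit.

### C. Greedy Data-Dependent User Selection

The data $x_k\in\mathbb C^{1\times T}$ equals zero with probability $1-\epsilon_k$. Otherwise it is a random unit vector $\xi$ satisfying $\mathbb E[\xi^{\mathrm H}\xi]=I_T/T$. User $k$ has a threshold $\theta_k>0$ and an amplitude $a_k>0$. We take $N\ge\max\{2T,\max_ka_k^2\}$.

*Step 1.* Let $W_0$ consist of the first $T$ columns of $I_N$.

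*Step 2.* For $k=1,\dots,K$, compute

$$
v_k=\sqrt N\,h_kW_{k-1},\qquad s_k=1\big(\Re[v_kx_k^{\mathrm H}]\ge\theta_k\big).
$$

If $s_k=0$, put $W_k=W_{k-1}$. If $s_k=1$, user $k$ is selected. In that case, let $e_k$ be the normalized projection of $h_k^{\mathrm H}$ onto the orthogonal complement of the columns of $W_{k-1}$, and put

$$
W_k=W_{k-1}+\Big[\Big(\sqrt{1-a_k^2/N}-1\Big)W_{k-1}x_k^{\mathrm H}+\frac{a_k}{\sqrt N}e_k\Big]x_k.\tag{6}
$$

*Step 3.* Transmit $U=\sqrt{NP}\,W_K$.

The update (6) rotates the unit vector $W_{k-1}x_k^{\mathrm H}$ toward $e_k$. The columns therefore remain orthonormal, and the power is exactly $NP$ in every slot. The cost is $O(KN)$ operations per slot. No matrix is inverted, and the users are not told whether they have been selected.

We next specify the parameters for a load $\alpha$. User $k$ has position $t=k/K$ and received SNR $\rho$. We have $\rho=P$ except in Theorem 2, where $\rho(t)$ is a positive step function. Users with $t<t_0=1/\ln\alpha$ are silent, i.e., $x_k=0$. For the others, put

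$$
\tau=\frac{\rho t}{1+\rho},\qquad a=\frac{1-\tau}{\tau}\,\theta,\qquad b=\frac{\theta}{\sqrt\tau},\tag{7}
$$

and impose the load equation

$$
\alpha\,\epsilon\,G(\theta)\,a^2=T/t.\tag{8}
$$

Two signaling options are considered.

- **On-off keying (OOK).** Take $T=1$, $x_k\in\{0,1\}$, and $b^2=\frac14\ln\alpha$. Then (8) determines $\epsilon$.
- **Quadrature phase shift keying (QPSK).** Take $T=\lceil(\ln\alpha)^5\rceil$ and $\epsilon=1$. The entries of $x_k$ are independent and uniform on $(\pm1\pm\mathrm i)/\sqrt{2T}$. Then (8) determines $\theta\ge1$.

Appendix B shows that both options are well defined for large $\alpha$. The parameters are bounded and piecewise continuous on $[t_0,1]$.

## III. Main Results

### A. Large-System Analysis

The algorithm decouples the MIMO-BC into single-user channels.

**Lemma 1.** Fix a sufficiently large $\alpha$. Let $K/N\to\alpha$ and $k/K\to t$, where $t\in(t_0,1)$ is a continuity point of $\rho$. Then the law of $(x_k,y_k/\sqrt{1+\rho})$, averaged over $H$, converges weakly to that of $(x,y)$, where

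$$
y=\sqrt\tau\,(v+asx)+\sqrt{1-\tau}\,w,\qquad s=1\big(\Re[vx^{\mathrm H}]\ge\theta\big).\tag{9}
$$

Here $x$ has the data distribution at position $t$, and $v,w\sim\mathcal{CN}(0,I_T)$ are independent of each other and of $x$.

*Proof:* See Appendix A. ∎

**Lemma 2.** There are constants $\alpha_0$ and $c_1$, depending only on the values of $\rho$, with the following property. For $\alpha\ge\alpha_0$, $t\in[t_0,1]$, and either signaling option, the channel (9) satisfies

$$
\frac\alpha T\,I(x;y)\ge\frac{\rho}{1+\rho(1-t)}\Big(1-c_1\frac{\ln\ln\alpha}{\ln\alpha}\Big).\tag{10}
$$

*Proof:* See Appendix B. ∎

The first factor in (10) is the rate density of DPC. Only the fraction $1-t$ of the power, contributed by the later users, acts as interference.

### B. Sum Rate at Unbounded Load

**Theorem 1.** Fix $P>0$ and use the greedy algorithm with OOK or QPSK.

(i) There are $\alpha_0$ and $c_2$, depending only on $P$, such that for $K/N\to\alpha\in[\alpha_0,\infty)$,

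$$
\liminf_{N\to\infty}\frac{\mathbb E[R]}N\ge\ln(1+P)-c_2\frac{\ln\ln\alpha}{\ln\alpha}.
$$

(ii) Suppose that $K/N\to\infty$ and $\ln K=o(N)$. Apply the algorithm to the first $\lfloor\alpha_NN\rfloor$ users, where $\alpha_N\to\infty$ sufficiently slowly. Then $R/N$ and $C(H)/N$ both converge to $\ln(1+P)$ in $L^1$. For OOK, the block length is one for all $N$.

*Proof:* Since $x_k$ is independent of $H$, we have $I(x_k;y_k\mid H)\ge I(x_k;y_k)$. Mutual information is lower semicontinuous under weak convergence. Lemma 1, Fatou's lemma, and Lemma 2 therefore give

$$
\liminf_{N\to\infty}\frac{\mathbb E[R]}N\ge\Big(1-c_1\frac{\ln\ln\alpha}{\ln\alpha}\Big)\int_{t_0}^1\frac{P\,dt}{1+P(1-t)}.
$$

The integral is at least $\ln(1+P)-Pt_0$. This proves (i).

For (ii), a diagonal choice of $\alpha_N$ gives $\liminf\mathbb E[R]/N\ge\ln(1+P)$. By (4),

$$
R/N\le C(H)/N\le\ln(1+Pm).
$$

The last quantity tends to $\ln(1+P)$ in $L^1$. The two nonnegative differences in this chain thus have expectations tending to zero. ∎

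The algorithm also attains the optimal tradeoff between strong and weak users. Suppose that the users form $J$ classes, and that $h_k$ in (2) is replaced by $\sqrt{\gamma_j}\,h_k$ for users in class $j$. Let $R^{(j)}$ be the total rate of class $j$.

**Theorem 2.** Fix $P>0$, $J$, gains $\gamma_j>0$, and weights $\mu_j\ge0$. Suppose that $\ln K=o(N)$ and that class $j$ has $K_j$ users, with $K_j/N\to\infty$ for every $j$. Then the maximum of $N^{-1}\sum_j\mu_jR^{(j)}$ over the capacity region converges in $L^1$ to

$$
\int_0^1\max_j\frac{\mu_j\gamma_jP}{1+\gamma_jP(1-t)}\,dt.\tag{11}
$$

The greedy algorithm, with either signaling option and a suitable subset and order of users, attains the same limit in $L^1$.

*Proof:* Consider a receiver that observes $U$ in white noise of variance $1/(m\gamma_j)$. It can simulate the channel of each user in class $j$, so it can decode all messages of that class. One slot of this enhanced system is $N$ uses of a scalar Gaussian broadcast channel with SNRs $\rho_j=m\gamma_jP$.

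Order the gains increasingly. By Bergmans' theorem [16], every achievable rate vector satisfies

$$
\frac{R^{(j)}}N\le\ln\frac{1+\rho_j(1-u_{j-1})}{1+\rho_j(1-u_j)}=\int_{u_{j-1}}^{u_j}\frac{\rho_j\,dt}{1+\rho_j(1-t)}
$$

for some $0=u_0\le\dots\le u_J=1$. The weighted sum per antenna is hence at most $\max\{m,1\}$ times (11).

For achievability, split $(0,1]$ into finitely many intervals, on each of which one class maximizes the integrand of (11). Fill the corresponding positions among $\lfloor\alpha N\rfloor$ positions with distinct users of that class, and put $\rho(t)=\gamma_jP$ there. Lemmas 1 and 2 apply, and the proof of Theorem 1 can be repeated. ∎

### C. Converse at Fixed Load

The next theorem shows that the load cannot be kept fixed in Theorem 1(ii), whatever finite-block precoder is used.

**Theorem 3.** For every $\alpha\in(0,\infty)$, $P>0$, and integer $T\ge1$, there is $c=c(\alpha,P,T)>0$ such that, as $N\to\infty$ with $K/N\to\alpha$,

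$$
\Pr\big(C_T(H)\le C(H)-cN\big)\to1.
$$

*Proof:* See Appendices C and D. ∎

**Corollary 1.** Fix $P$ and $T$. Suppose that $K/N\to\alpha\in(0,\infty]$ and $\ln K=o(N)$. Then $C_T(H)/C(H)\to1$ in probability if and only if $\alpha=\infty$.

*Proof:* For $\alpha=\infty$, use Theorem 1(ii) with OOK and $C_T\ge C_1$. For finite $\alpha$, use Theorem 3 and (4). ∎

**Remark 1.** Theorem 3 concerns the rate (5). It does not cover joint binning of codewords across blocks, as in DPC, or receivers that decode the messages of other users.

## IV. Conclusions

We have determined when precoding with a fixed block length, independent data, and single-user decoding achieves the sum capacity of a large Rayleigh-fading downlink at fixed SNR. Among systems with a positive or infinite limiting load and subexponentially many users, it does so exactly when the load is infinite. A one-pass, symbol-by-symbol selection rule is then sufficient. At fixed load, no choice of alphabets, perturbations, or selection rules removes the gap to DPC.

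The results are asymptotic. The guarantee in Theorem 1 improves only logarithmically with the load, and the constant in Theorem 3 is not explicit. The exact order of the optimal gap in $\alpha$ and $T$ remains open.

## Appendix A: Proof of Lemma 1

Let $\mathcal F_j$ be generated by $(h_i,x_i)_{i\le j}$. Given $\mathcal F_{j-1}$, the variables $x_j$, $v_j$, and $e_j$ are independent. Moreover, $v_j\sim\mathcal{CN}(0,I_T)$, and $e_j$ is uniform on the unit sphere orthogonal to the columns of $W_{j-1}$. In particular,

$$
\mathbb E[s_jx_j^{\mathrm H}x_j\mid\mathcal F_{j-1}]=\epsilon_jG(\theta_j)I_T/T.
$$

For $j\ge k$, define the overlap $O_j=W_k^{\mathrm H}W_j$. Then $O_k=I_T$ and $\|O_j\|_{\rm op}\le1$. By (6) and (8), for $j>k$,

$$
\mathbb E[O_j\mid\mathcal F_{j-1}]=\Big(1-\frac{K}{2\alpha Nj}\Big)O_{j-1}+O(N^{-2}).
$$

Also, $\mathbb E\|O_j-O_{j-1}\|^2=O(N^{-2})$, because $\mathbb E\|W_k^{\mathrm H}e_j\|^2\le T/(N-T)$. The accumulated martingale error thus has variance $O(1/N)$. Consequently, in $L^2$,

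$$
O_K\to\exp\Big(-\frac12\int_t^1\frac{du}u\Big)I_T=\sqrt t\,I_T.
$$

Write $W_K=W_kO_K+\Omega$. The columns of $\Omega$ are orthogonal to those of $W_k$, and

$$
\Omega^{\mathrm H}\Omega=I_T-O_K^{\mathrm H}O_K\to(1-t)I_T.
$$

Applying a unitary map that fixes the columns of $W_k$ to all $h_j^{\mathrm H}$, $j>k$, applies the same map to $W_K$. Hence, given $\mathcal F_k$ and $O_K$, the matrix $\Omega$ is distributed as a uniformly random orthonormal $T$-frame in the orthogonal complement, multiplied by $(I_T-O_K^{\mathrm H}O_K)^{1/2}$. The projection of $h_k^{\mathrm H}$ onto this complement has norm tending to one. Therefore, $\sqrt N\,h_k\Omega$ converges in law to $\mathcal{CN}(0,(1-t)I_T)$, asymptotically independently of $(x_k,v_k)$.

Finally, $h_ke_k\to1$ in probability, so (6) gives $\sqrt N\,h_kW_k=v_k+a_ks_kx_k+o(1)$. Substituting into

$$
y_k=\sqrt\rho\,\big(\sqrt N\,h_kW_kO_K+\sqrt N\,h_k\Omega\big)+n_k
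$$

yields (9). ∎

## Appendix B: Proof of Lemma 2

We use the standard bounds

$$
\frac{e^{-\theta^2}}{4(1+\theta)}\le G(\theta)\le\frac{e^{-\theta^2}}{2\sqrt\pi\,\theta}.\tag{12}
$$

Note that $1-\tau\ge1/(1+\rho)$, $\theta\le b$, $\sqrt\tau\,a=b(1-\tau)$, and $\sqrt\tau(\theta+a)=b$.

### A. Parameters

Let $\xi$ and $\xi'$ be independent copies of the nonzero data. We first show that, for large $\alpha$,

$$
b^2\ge\tfrac14\ln\alpha,\qquad \Gamma:=\epsilon\,\mathbb E\exp\big(2b^2(1-\tau)\Re[\xi\xi'^{\mathrm H}]\big)\le e.\tag{13}
$$

For OOK, $ta^2\ge b^2/(\rho(1+\rho))$. Hence (8) and (12) give

$$
\Gamma\le\epsilon e^{2b^2}\le4\rho(1+\rho)\frac{1+b}{b^2}\,\alpha^{-1/4}\le1.
$$

In particular, $\epsilon\le1$.

For QPSK, (8) reads

$$
\theta^2G(\theta)=\frac{T\tau^2}{\alpha t(1-\tau)^2}.
$$

By (12), the left side decreases strictly to zero on $[1,\infty)$. The right side is $\alpha^{-1+o(1)}$, uniformly for $t\in[t_0,1]$. There is therefore a unique solution $\theta\ge1$, and $\theta^2=(1+o(1))\ln\alpha$. It follows that $\frac12\ln\alpha\le b^2=O((\ln\alpha)^2)$, so $b^4\le T$. The variable $\Re[\xi\xi'^{\mathrm H}]$ is the average of $2T$ independent signs. Thus $\Gamma\le e^{b^4/T}\le e$.

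### B. Mutual Information

Write $G=G(\theta)$ and $\Lambda(\xi,y)=\exp(2b\Re[y\xi^{\mathrm H}]-b^2)$. Apply (1) to the joint law of $(x,y)$ and the product of its marginals, with

$$
\phi(x,y)=1(x\ne0)\ln\big(1+G\Lambda(x,y)\big).
$$

Using $\ln(1+u)\le u$, we obtain

$$
I(x;y)\ge\mathbb E[\phi(x,y)]-\epsilon G\,\mathbb E[\Lambda(\xi',y)],
$$

where $\xi'$ is independent of $y$.

The event $s=1$ has probability $\epsilon G$, and $\mathbb E[\Re[yx^{\mathrm H}]\mid s=1]\ge b$. Since $\phi\ge s\ln(G\Lambda)$,

$$
\mathbb E[\phi(x,y)]\ge\epsilon G\,(b^2+\ln G).
$$

Next, put $y^0=\sqrt\tau\,v+\sqrt{1-\tau}\,w$. This vector is standard Gaussian and independent of $(x,\xi')$, so $\mathbb E[\Lambda(\xi',y^0)\mid x,\xi']=1$. As $y=y^0+b(1-\tau)sx$,

$$
\Lambda(\xi',y)\le\Lambda(\xi',y^0)\Big(1+1(x\ne0)\,e^{2b^2(1-\tau)\Re[x\xi'^{\mathrm H}]}\Big).
$$

Hence $\mathbb E[\Lambda(\xi',y)]\le1+\Gamma$. With (12) and (13), this gives

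$$
I(x;y)\ge\epsilon G\big[b^2(1-\tau)-\ln(1+b)-6\big].
$$

By (7) and (8),

$$
\frac\alpha T\,\epsilon G\,b^2(1-\tau)=\frac{\tau}{t(1-\tau)}=\frac{\rho}{1+\rho(1-t)}.
$$

The relative loss is at most $(1+\rho)(6+\ln(1+b))/b^2$. This is $O(\ln\ln\alpha/\ln\alpha)$ by (13). ∎

## Appendix C: Lemmas for the Converse

### A. Regular Channel Matrices

Let $K/N\to\alpha\in(0,\infty)$, and put

$$
d=NP/K,\qquad d_*=P/\alpha,\qquad M=(I_N+dH^{\mathrm H}H)^{-1},\qquad\lambda_k=h_kMh_k^{\mathrm H}.
$$

**Lemma 3.** There are constants $\lambda_*>0$ and $C_*<\alpha\ln(1+d_*)$ such that the following hold with probability tending to one, with deterministic $o(1)$ terms.

(R1) We have $\|H\|_{\rm op}\le2+\sqrt\alpha$ and $N^{-1}\ln\det M^{-1}=C_*+o(1)$. Uniformly in $k$, $\|h_k\|^2=1+o(1)$ and $\lambda_k=\lambda_*+o(1)$.

(R2) For all real quadratic forms $B_1,\dots,B_K$ on $\mathbb C^{1\times T}$, the form $B(Y)=\sum_kB_k(h_kY)$ on $\mathbb C^{N\times T}$ satisfies $\|B\|^2\ge\frac12\sum_k\|B_k\|^2$. Here the norm of a form is the Frobenius norm of its real symmetric matrix.

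*Proof:* Property (R1) is standard [17]. The empirical eigenvalue law of $HH^{\mathrm H}$ tends to a nondegenerate Marčenko–Pastur law $\mu$ of mean one. Thus

$$
C_*=\alpha\int\ln(1+d_*u)\,\mu(du)<\alpha\ln(1+d_*)
$$

by strict concavity. Furthermore, $\lambda_k=r_k/(1+dr_k)$ with $r_k=h_kM_{-k}h_k^{\mathrm H}$, where $M_{-k}$ is $M$ with user $k$ removed. Gaussian concentration and a union bound show that $r_k-\mathrm{Tr}M/N\to0$ uniformly in $k$. The normalized trace has a positive limit.

For (R2), we first show that the matrices $[\,|h_kh_j^{\mathrm H}|^2\,]$ and $[(h_kh_j^{\mathrm H})^2]$ are at least $\frac12I_K$. This is a kernel-matrix estimate of the type in [18]. Let $A_k$ be either $h_k^{\mathrm H}h_k-\|h_k\|^2I_N/N$ or $h_k^{\mathrm T}h_k$. In the first case, the Gram matrix of the $A_k$ is dominated by the first matrix. In the second case, it equals the second matrix. Its diagonal tends to one uniformly.

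Let $\Sigma$ be the second-moment operator of $A_1$. The Gaussian fourth-moment formula gives $\|\Sigma\|_{\rm op}\le2/N^2$ and $\mathrm{Tr}\,\Sigma=O(1)$. Let $S$ be the off-diagonal part of the Gram matrix, and expand $\mathbb E[\mathrm{Tr}\,S^4]$. Each term with four distinct indices equals $\mathrm{Tr}\,\Sigma^4=O(N^{-6})$. Each of the other $O(K^3)$ terms is bounded by $\mathbb E|S_{12}|^4=O(N^{-4})$. Thus $\mathbb E[\mathrm{Tr}\,S^4]=O(1/N)$, and $\|S\|_{\rm op}\to0$ in probability.

Each form can be written uniquely as $B_k(y)=yB_k'y^{\mathrm H}+\Re[yB_k''y^{\mathrm T}]$, with $B_k'$ Hermitian and $B_k''$ symmetric. Then $\|B_k\|^2=2\|B_k'\|^2+2\|B_k''\|^2$. The corresponding parts of $B$ are

$$
\sum_k(h_k^{\mathrm T}\bar h_k)\otimes B_k'\qquad\text{and}\qquad\sum_k(h_k^{\mathrm T}h_k)\otimes B_k''.
$$

Applying the two matrix bounds to these parts proves (R2). ∎

### B. A Strengthened Jensen Inequality

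The proof of the next lemma is a two-step version of the drift argument of Boué and Dupuis [19].

**Lemma 4.** Let $F:\mathbb R^n\to\mathbb R$ be smooth, with at most quadratic growth and $\nabla^2F\succeq-LI$, where $L\ge0$. For $g\sim\mathcal N(0,I_n)$,

$$
\ln\mathbb E[e^{F(g)}]\ge\mathbb E[F(g)]+\frac{\|\mathbb E[\nabla^2F(g)]\|^2}{8+4L}.
$$

*Proof:* The assumptions imply that $\nabla F$ grows at most linearly and that $B=\mathbb E[\nabla^2F(g)]$ is finite. Write $g=(g_1+g_2)/\sqrt2$, with independent standard Gaussian vectors $g_1,g_2$. For $r>0$, put $\beta=rBg_1$.

The law of $(g_1,g_2+\sqrt2\beta)$ has relative entropy $\mathbb E\|\beta\|^2=r^2\|B\|^2$ with respect to that of $(g_1,g_2)$. By (1) and the Hessian bound,

$$
\begin{aligned}
\ln\mathbb E[e^{F(g)}]&\ge\mathbb E[F(g+\beta)]-r^2\|B\|^2\\
&\ge\mathbb E[F(g)]+\mathbb E\langle\nabla F(g),\beta\rangle-(1+L/2)r^2\|B\|^2.
\end{aligned}
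$$

Gaussian integration by parts shows that the middle term equals $r\|B\|^2/\sqrt2$. Optimizing over $r$ completes the proof. ∎

### C. Rigidity

**Lemma 5.** Fix $T$, $\eta>0$, and $\sigma\in(0,1)$. Let $V_n$ be random vectors in $\mathbb C^T$ with bounded second moments. Let $z_n$ and $z_n'$ be white complex Gaussian vectors, independent of each other and of $V_n$, with variances tending to $1-\sigma$ and $\sigma$. Let $p_n$ be the density of $V_n+z_n+z_n'$. If

$$
\mathbb E\Big\|\mathbb E_{z_n'}\big[\nabla^2\ln p_n(V_n+z_n+z_n')\big]+2\eta I\Big\|^2\to0,\tag{14}
$$

then $\limsup_n\mathcal H(p_n)\le T\ln(\pi e/\eta)$.

*Proof:* It suffices to treat subsequences along which $V_n$ converges weakly. Then $p_n$ converges pointwise to a positive density $p$. Jensen's inequality and the moment bound give $|\ln p_n(y)|\le A(1+\|y\|^2)$, with $A$ independent of $n$. By dominated convergence, the functions

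$$
u_n(y)=\mathbb E[\ln p_n(y+z_n')]
$$

converge pointwise, together with their derivatives, to the Gaussian smoothing $u$ of $\ln p$.

The density of $V_n+z_n$ also converges pointwise to a positive density. Fatou's lemma and (14) therefore imply $\nabla^2u=-2\eta I$ everywhere. Gaussian smoothing is injective on functions of polynomial growth and preserves affine functions. Hence $\ln p(y)+\eta\|y\|^2$ is affine. Thus $p$ is Gaussian with covariance $I_T/\eta$.

Finally, let $\nu$ be the density proportional to $e^{-\|y\|}$. Then

$$
\mathcal H(p_n)=\mathbb E_{p_n}\|y\|-D(p_n\|\nu)+\text{const}.
$$

The first term converges by uniform integrability, and relative entropy is lower semicontinuous. Therefore $\limsup\mathcal H(p_n)\le\mathcal H(p)=T\ln(\pi e/\eta)$. ∎

## Appendix D: Proof of Theorem 3

### A. Formulation

Fix a matrix $H$ satisfying (R1) and (R2). Consider first a precoder without common randomness. We assume $\mathbb E\|U\|^2<\infty$, but impose no power constraint.

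Put $\lambda=\max_k\lambda_k$. Let $Z\in\mathbb C^{N\times T}$ be independent of the data and $U$, with independent $\mathcal{CN}(0,M/\lambda)$ columns. Define

$$
\tilde Y=U+Z,\qquad\tilde y_k=h_k\tilde Y,\qquad I_k=I(x_k;\tilde y_k).
$$

The noise in $\tilde y_k$ is white, with variance $\nu_k=\lambda_k/\lambda\le1$, and $\nu_k\to1$ uniformly. Hence $I(x_k;y_k)\le I_k$. Independence of the data and data processing give

$$
\sum_kI_k\le I(x_1,\dots,x_K;\tilde Y)\le I(U;\tilde Y).\tag{15}
$$

Let $\Pi_U$ be the conditional law of $\tilde Y$ given $U$. Let $\mathsf Q$ be the law of an $N\times T$ matrix with independent $\mathcal{CN}(0,1/\lambda)$ entries. Define the deficiency

$$
\Delta=\mathbb E[D(\Pi_U\|\mathsf Q)]-\sum_kI_k.
$$

Since $\mathbb E[D(\Pi_U\|\mathsf Q)]=I(U;\tilde Y)+D(P_{\tilde Y}\|\mathsf Q)$, (15) implies

$$
\Delta\ge D(P_{\tilde Y}\|\mathsf Q)\ge0.\tag{16}
$$

We also have $N-\mathrm{Tr}M=d\sum_k\lambda_k=\lambda NP+o(N)$. The formula for Gaussian relative entropy therefore yields

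$$
\sum_kI_k=T\ln\det M^{-1}+\lambda\big(\mathbb E\|U\|^2-NTP\big)-\Delta+o(N),\tag{17}
$$

where the $o(N)$ term does not depend on the precoder.

It suffices to prove that $\Delta/N$ is eventually bounded below by a positive constant, uniformly over these matrices and precoders. Indeed, we may then apply (17) conditionally on $\Xi$ and average. The power term becomes nonpositive, and $\ln\det M^{-1}\le C(H)$ by (3).

Suppose that no such constant exists. Then there is a sequence of matrices satisfying (R1) and (R2), with $N\to\infty$ and $K/N\to\alpha$, and a sequence of precoders such that

$$
\Delta=o(N).\tag{18}
$$

We derive a contradiction. Below, $A$ denotes constants depending only on $(\alpha,P,T)$.

### B. The Outputs Are Nearly Gaussian

Talagrand's inequality [20] states that $\mathcal W_2^2(\mu,\mathsf Q)\le D(\mu\|\mathsf Q)/\lambda$ for every law $\mu$. By (16) and (18),

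$$
\mathcal W_2^2(P_{\tilde Y},\mathsf Q)=o(N).
$$

In particular, $\mathbb E\|\tilde Y\|^2=NT/\lambda+o(N)$ and $\sum_k\mathbb E\|h_kU\|^2\le AN$. Since $I(U;\tilde Y)=\mathcal H(\tilde Y)-\mathcal H(Z)$, the Gaussian maximum-entropy bound and (15) give

$$
\sum_kI_k\le T\ln\det M^{-1}+o(N)=NTC_*+o(N).\tag{19}
$$

Let $p_k$ be the density of $\tilde y_k$, and $p_k(\cdot|x)$ its conditional density given $x_k=x$. Let $q$ be the density of $\mathcal{CN}(0,I_T/\lambda_*)$. Multiplying the optimal coupling of $P_{\tilde Y}$ and $\mathsf Q$ by $H$, and using (R1), shows that

$$
\sum_k\mathcal W_2^2(p_k,q)=o(N).
$$

Thus there is a set $\mathcal G$ of $K-o(N)$ users on which $\mathcal W_2(p_k,q)\to0$ uniformly. The $p_k$ are Gaussian convolutions with variance tending to one, so they are uniformly Lipschitz. It follows that

$$
\max_{k\in\mathcal G}\,\sup_y|p_k(y)-q(y)|\to0.\tag{20}
$$

The other users carry little information. Indeed, $I_k\le(T\,\mathbb E\|h_kU\|^2/\nu_k)^{1/2}$ by the Gaussian capacity bound and $\ln(1+u)\le\sqrt u$. The Cauchy–Schwarz inequality gives

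$$
\sum_{k\notin\mathcal G}I_k=o(N).\tag{21}
$$

For large $N$ we have $p_k<1$, so $-p_k\ln p_k\ge0$. Fatou's lemma and (20) then imply

$$
\liminf\frac1K\sum_k\mathcal H(p_k)\ge T\ln(\pi e/\lambda_*).\tag{22}
$$

### C. The Conditional Densities Have Nearly Constant Curvature

Fix $\delta\in(0,1)$. Define

$$
\ell_k(x,y)=\ln\frac{p_k(y|x)}{q(y)+\delta}\quad(k\in\mathcal G),\qquad\ell_k=0\quad(k\notin\mathcal G).
$$

By (20), $\mathbb E_{x_k}[e^{\ell_k(x_k,y)}]\le1$ for all $k$ and $y$, once $N$ is large. Given the data and $U$, put

$$
F(Y)=\sum_k\ell_k(x_k,h_kY)+\ln\frac{d\mathsf Q}{d\Pi_U}(Y).
$$

A change of measure and the independence of the data give

$$
\mathbb E[e^{F(\tilde Y)}]=\int\prod_k\mathbb E_{x_k}\big[e^{\ell_k(x_k,h_kY)}\big]\,\mathsf Q(dY)\le1.\tag{23}
$$

We next bound the mean of $F(\tilde Y)$. For $k\in\mathcal G$,

$$
I_k-\mathbb E[\ell_k(x_k,\tilde y_k)]=\mathbb E\ln\big(1+\delta/q(\tilde y_k)\big)-D(p_k\|q).
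$$

The integrand of the first term is continuous and has quadratic growth. By $\mathcal W_2$ convergence, that term tends, uniformly on $\mathcal G$, to

$$
\int q\ln(1+\delta/q)\le\sqrt\delta\int\sqrt q.
$$

Together with (18) and (21), this shows that

$$
\mathbb E[F(\tilde Y)]\ge-A\sqrt\delta\,N-o(N).\tag{24}
$$

Since $M^{-1}-I_N=dH^{\mathrm H}H$, we can write

$$
F(Y)=\sum_kf_k(h_kY)+(\text{affine in }Y),\qquad f_k(y)=\ell_k(x_k,y)+\lambda d\|y\|^2.
$$

For almost every realization of the data, each $f_k$ is smooth with at most quadratic growth. A Gaussian convolution satisfies $\nabla^2\ln p_k(\cdot|x)\succeq-(2/\nu_k)I$. With $\omega=q/(q+\delta)$, and $y$ regarded as a real column vector,

$$
\nabla^2\ln(q+\delta)=-2\lambda_*\omega I+4\lambda_*^2\omega(1-\omega)yy^{\mathrm T}.\tag{25}
$$

Here $\omega\|y\|^2\le(q/\delta)^{1/4}\|y\|^2\le A\delta^{-1/4}$. Because $\|H\|_{\rm op}$ is bounded, it follows that

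$$
\nabla^2F\succeq-A\delta^{-1/4}I.
$$

By (R1), there is a constant $\sigma\in(0,1/2)$ with $M/\lambda\succeq2\sigma I_N$. Split $Z=Z^{(0)}+Z^{(1)}$ into independent Gaussian matrices, where $Z^{(1)}$ has independent $\mathcal{CN}(0,\sigma)$ entries. Put

$$
B_k=\mathbb E_{Z^{(1)}}\big[\nabla^2f_k(\tilde y_k)\big].
$$

Apply Lemma 4, after rescaling, to the average over $Z^{(1)}$, with all other variables fixed. By (23), Jensen's inequality, and (R2),

$$
0\ge\mathbb E\ln\mathbb E_{Z^{(1)}}[e^{F(\tilde Y)}]\ge\mathbb E[F(\tilde Y)]+\frac{\delta^{1/4}}A\sum_k\mathbb E\|B_k\|^2.
$$

Combining this with (24), we obtain

$$
\limsup\frac1K\sum_k\mathbb E\|B_k\|^2\le A\delta^{1/4}.\tag{26}
$$

It remains to remove $\delta$. Put $\eta=\lambda_*(1+d_*)$ and

$$
\Psi_k(x)=\mathbb E\Big[\big\|\mathbb E_{Z^{(1)}}[\nabla^2\ln p_k(\tilde y_k|x)]+2\eta I\big\|^2\ \Big|\ x_k=x\Big].
$$

For $k\in\mathcal G$,

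$$
\nabla^2f_k=\nabla^2\ln p_k(\cdot|x_k)+2\eta I+J_\delta+o(1),
$$

where $J_\delta=\nabla^2\ln q-\nabla^2\ln(q+\delta)$. By (25), $J_\delta$ is bounded and continuous for fixed $\delta$. Hence $\mathbb E\|J_\delta(\tilde y_k)\|^2\to\int q\|J_\delta\|^2$ uniformly on $\mathcal G$.

As $\delta\to0$, the function $J_\delta$ tends to zero pointwise and is dominated by $A(1+\|y\|^2)$. The last integral therefore tends to zero. Neither $\Psi_k$ nor $\mathcal G$ depends on $\delta$, so (26) implies

$$
\frac1K\sum_{k\in\mathcal G}\mathbb E[\Psi_k(x_k)]\to0.\tag{27}
$$

### D. Contradiction

Choose $k$ uniformly from $\{1,\dots,K\}$, and put $m_k(x)=\mathbb E[\|h_kU\|^2\mid x_k=x]$. The mean of $m_k(x_k)$ is at most $A$. Fix $L>0$. By (27) and Markov's inequality, there is a sequence $\delta_N\to0$ such that the conditions

$$
k\in\mathcal G,\qquad m_k(x_k)\le L,\qquad\Psi_k(x_k)\le\delta_N
$$

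hold with probability at least $1-A/L-o(1)$.

For pairs $(k,x)$ satisfying these conditions, apply Lemma 5. Take $V_n$ to be $h_kU$ given $x_k=x$, and take $z_n=h_kZ^{(0)}$ and $z_n'=h_kZ^{(1)}$. Since the lemma applies to every sequence of such pairs, it gives, uniformly,

$$
\mathcal H(p_k(\cdot|x))\le T\ln(\pi e/\eta)+o(1).
$$

For all other pairs,

$$
\mathcal H(p_k(\cdot|x))\le T\ln\big(\pi e(1+m_k(x)/T)\big)\le A\big(1+\sqrt{m_k(x)}\big).
$$

By the Cauchy–Schwarz inequality, they contribute $O(L^{-1/2})+o(1)$ to the average. Letting $N\to\infty$ and then $L\to\infty$ yields

$$
\limsup\frac1K\sum_k\mathbb E\big[\mathcal H(p_k(\cdot|x_k))\big]\le T\ln(\pi e/\eta).
$$

Subtracting this from (22) gives

$$
\liminf\frac1N\sum_kI_k\ge\alpha T\ln\frac{\eta}{\lambda_*}=\alpha T\ln(1+d_*).
$$

This contradicts (19), because $C_*<\alpha\ln(1+d_*)$. Thus (18) is impossible, and Theorem 3 follows. ∎
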